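# A Sard-type property for sums of smooth nonconvex sets, valid exactly up to dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex separation property gives a common normal at each boundary point of a sum of compact sets. We ask how many such points there are when the sets are smooth and their number is arbitrary. For any finite family of subsets of $\mathbb R^\ell$, $\ell\le 3$, each a countable union of $C^{20}$ submanifolds, we prove that addition is open at every decomposition of almost every vector. In particular, if the sets are compact, the boundary of their sum has measure zero. For $\ell\ge4$ no finite order of smoothness suffices: for every $k$ we construct $O(k)+\ell$ arcs of class $C^k$ whose sum has a boundary of positive measure. Both results are applied to limits of Pareto optima and to separable optimization problems.

**Key words.** Nonconvex separation – Minkowski sum – Sard's theorem – Kakeya set – Pareto optimum – Singular multiplier

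## 1. Introduction

Let $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ be closed sets and let $z_j\in Z_j$. Jofré and Rivera ([9], Corollary 2), in the line of the extremal principle ([10]), proved that if $w=\sum z_j$ lies on the boundary of $\sum Z_j$, then the sets have a common nonzero normal at the points $z_j$. In economics the normal is a price, and in optimization it is a singular multiplier. In both settings the boundary points are those at which an arbitrarily small change of $w$ can destroy feasibility.

For convex sets these points form a null set, so interiority assumptions hold for almost all feasible data. For nonconvex sets the usual substitute is Sard's theorem ([12]), which underlies the generic optimality theory of Spingarn and Rockafellar ([14]). Semialgebraic and tame versions are given in [3] and [7]. For manifolds of dimensions $d_j$, however, Sard's theorem requires $\sum d_j-\ell+1$ derivatives, a number that grows with the number of agents. With fewer derivatives, a common normal may exist for every $w$ in an open set (Remark 1).

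The aim of this paper is to decide whether the boundary itself stays negligible under a smoothness assumption *independent of $n$*. The answer depends on the dimension.

- If $\ell\le3$, twenty derivatives suffice for every $n$ (Theorem 1).
- If $\ell\ge4$, no finite number suffices. Even for arcs, the smoothness must grow linearly with $n$, as in Sard's theorem (Theorem 2 and Corollary 2).

The constants are not optimized. In particular, we do not know whether one derivative is enough in $\mathbb R^3$.

We know of no earlier result of either kind. Erdős ([4]) proved that the sum of a closed set and a ball has a null boundary. The work on sums of continua, fractals and curves in [1], [5] and [8] concerns the interior or the measure of the sum, rather than the measure of its boundary. We borrow three ideas: the periodic extension of arcs used by Banakh, Jabłońska and Jabłoński ([1]), the smooth parametrization of thin Cantor sets familiar from counterexamples to Sard's theorem ([6], [15]), and Sawyer's version ([13], see also [16]) of the Besicovitch construction ([2]).

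Section 2 contains preliminaries. The positive and negative results are proved in Sections 3 and 4, and Sections 5 and 6 give the applications.

## 2. Preliminaries

We write $int\,Z$ and $bd\,Z$ for the interior and boundary of $Z$, and $B(z,\epsilon)$ for an open ball. Lebesgue measure is denoted by $|Z|$, and the oscillation of a function $\varphi$ on $Z$ by $\operatorname{osc}_Z\varphi$. A *chord* of $Z$ is an element of $Z-Z$. A *path* is a continuous, piecewise $C^1$ mapping on a compact interval. A *vertical section* of a set is its intersection with a line parallel to the last coordinate axis.

**Definition 1.** A set $Z\subseteq\mathbb R^\ell$ is *piecewise $C^k$* if it is a countable union of $C^k$ submanifolds, of any dimensions.

Semialgebraic sets and $C^k$ manifolds with corners are examples.

**Definition 2.** A vector $w$ is an *extremal value* of $(Z_1,\dots,Z_n)$ if there are $z_j\in Z_j$ and $\epsilon>0$ such that
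$$w=\sum_j z_j\notin int\sum_j\big(Z_j\cap B(z_j,\epsilon)\big).$$

Every point of $\sum Z_j$ that lies on its boundary is extremal. If $w$ is not extremal, addition is open at every decomposition of $w$. Thus, whenever $w_r\to w$, each decomposition of $w$ is a limit of decompositions of $w_r$.

**Lemma 1.** *Let $A,A'\subseteq\mathbb R^2$ be images of paths, with chords $c$ and $c'$ respectively. Then $|int(A+A')|\ge|\det(c,c')|$.*

*Proof.* Assume that $c,c'$ are independent. Take paths $\alpha,\alpha'$ on $[0,1]$, with values in $A,A'$ and increments $c,c'$. Extend them to $\mathbb R$ by $\alpha(s+1)=\alpha(s)+c$ and $\alpha'(s+1)=\alpha'(s)+c'$.

The mapping $(s,s')\mapsto\alpha(s)+\alpha'(s')$ is a bounded continuous perturbation of a linear isomorphism, so it is onto by Brouwer's theorem. Hence the translates of $A+A'$ by $\mathbb Zc+\mathbb Zc'$ cover the plane, and $|A+A'|\ge|\det(c,c')|$.

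Apart from finitely many rectifiable curves, $bd(A+A')$ consists of critical values of $C^1$ mappings between open subsets of the plane. It is therefore null. $\square$

Consider now a rooted tree in which each vertex has finitely many children and each edge $e$ carries a vector $v_e\in\mathbb R^d$. We *draw* it by placing the root at $0$ and representing each edge $e$ by a segment with increment $v_e$. Overlaps are allowed.

**Lemma 2.** *Suppose that $\|v_e\|\le a_e^{k+1}$, where $a_e>0$ and $\sum_e a_e<\infty$. Then the closure of the drawing is $g([0,1])$ for a $C^k$ mapping $g:\mathbb R\to\mathbb R^d$ with $g(0)=0$. The endpoint of each infinite branch is a value $g(t)$ with $g'(t)=0$.*

*Proof.* Give each edge $e$ a closed interval $I_e$ of length $2\sum a_{e'}$, the sum being over $e$ and its descendants. Place the intervals of the edges leaving the root side by side, starting at $0$. Place the intervals of the children of $e$ side by side in the middle of $I_e$, leaving a piece of length $a_e$ at each end.

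Let $\chi_e:\mathbb R\to[0,1]$ be smooth, equal to $0$ outside $I_e$ and to $1$ on its middle part, with $|\chi_e^{(i)}|\le Ca_e^{-i}$ for $i\le k$. The series $g=\sum\chi_ev_e$ converges in $C^k$.

For each $t$, the edges with $\chi_e(t)\neq0$ form a chain from the root, and $\chi_e(t)=1$ for all of them except possibly the last. So $g(t)$ lies in the closure of the drawing. The image of $g$ is compact and contains the drawing, hence equals its closure. If $t$ lies in all the intervals of an infinite branch, then $g(t)$ is the endpoint of that branch and every $\chi_e'(t)$ vanishes. Rescaling the parameter completes the proof. $\square$

*Remark 1* (compare [6]). Let $n=k+2$. Apply Lemma 2 to the binary tree whose two edges from each vertex of depth $i-1$ carry the numbers $0$ and $2^{-ni}$. We obtain a $C^k$ function $g$ whose critical values include every $\sum_{i\ge1}d_i2^{-ni}$ with $d_i\in\{0,1\}$. Hence every point of $[0,1]$ is a critical value of $\sum_{j=0}^{n-1}2^jg(t_j)$.

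Take the graphs of the functions $2^jg$ together with a horizontal line. Every point of a strip then has a decomposition with common normal $(0,1)$. So the theorem below cannot be proved by showing that common normals are rare.

## 3. Sums in dimension at most three

**Theorem 1.** *Let $\ell\le3$, let $n$ be arbitrary, and let $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ be piecewise $C^{20}$. Then the extremal values of $(Z_1,\dots,Z_n)$ form a null set.*

The hard case is that of many nearly straight curves in $\mathbb R^3$ with a common tangent. There we show that density points of the extremal values avoid certain three-term progressions at every scale. The following lemma disposes of the other cases.

**Lemma 3.** *Let $F$ be a $C^1$ mapping from a manifold to $\mathbb R^\ell$. The values $F(z)$ such that $DF(z)$ has rank at least $\ell-1$ and $F$ is not open at $z$ form a null set.*

*Proof.* In countably many charts, after permuting coordinates, we have $F(x,y)=(x,h(x,y))$ with $x\in\mathbb R^{\ell-1}$. If there is no variable $y$, the image is a graph.

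If $\bar y$ is not a local extremum of $h(\bar x,\cdot)$, the intermediate value theorem shows that $F$ is open at $(\bar x,\bar y)$. If it is, then $F(\bar x,\bar y)$ lies on the graph of $x\mapsto\min_B h(x,\cdot)$ or of $x\mapsto\max_B h(x,\cdot)$, for a closed ball $B$ with rational center and radius. These are countably many graphs of continuous functions. $\square$

In the rest of this section we put $X(a)=a_1$ and $Y_\beta(a)=a_2-\beta a_1$ for $a\in\mathbb R^2$.

**Lemma 4.** *Let $A_1,\dots,A_{12}\subseteq\mathbb R^2$ be images of paths, with $0\in A_q$ and $\operatorname{osc}_{A_q}X=\rho>0$. Suppose that $\frac\rho2(1,\beta)$ is a chord of $A_1$, and put $\Delta=\max_q\operatorname{osc}_{A_q}Y_\beta$. Then there is a sign $\sigma$ such that, whenever $\sigma x\in[2\rho,4\rho]$, the set*
$$\Big\{y \;\Big|\; (x,y)\in int\sum_qA_q\Big\}$$
*has measure at least $\Delta/8$ and lies within $12\Delta$ of $\beta x$.*

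*Proof.* The last assertion is clear. Note that $\det(c,c')=X(c)Y_\beta(c')-Y_\beta(c)X(c')$.

We claim that two different sets $A_q,A_{q'}$ have chords with $|\det|\ge\rho\Delta/4$. If $\operatorname{osc}_{A_q}Y_\beta\ge\Delta/2$ for some $q\ne1$, use the given chord of $A_1$. Otherwise use a chord of $A_1$ with $Y_\beta=\Delta$ and a chord of $A_2$ with $X=\rho$.

The interval $X(A_q+A_{q'})$ has length $2\rho$. By Lemma 1, $int(A_q+A_{q'})$ has a vertical section of measure at least $\Delta/8$, at some abscissa $x_0$.

The interval $X(A_1+\dots+A_{12})$ has length $12\rho$ and contains $0$. It therefore contains $\sigma[0,6\rho]$ for some sign $\sigma$. If $\sigma x\in[2\rho,4\rho]$, then $x$ is at distance at least $2\rho$ from both its ends. Hence $x-x_0$ is the abscissa of a point in the sum of the other ten sets. Translating the section by this point proves the lemma. $\square$

**Lemma 5.** *Let $\rho_i=7^{-i}\rho_0$, $i=1,\dots,J$. Let $\beta_i\in\mathbb R$ and $\delta_i\ge0$ satisfy $\rho_j|\beta_j-\beta_i|\le2\delta_i$ for $i\le j$. Then there are $h_j\in\mathbb R^2$ with $X(h_j)=3\rho_j$ such that*
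$$\sum_{j\ge i}|Y_{\beta_i}(h_j)|\le42\,\delta_i\qquad\text{for every } i.$$

*Proof.* Put $i_1=1$, and let $i_{q+1}$ be the first $i>i_q$ with $\delta_i<\delta_{i_q}/2$, if there is one. These indices divide $\{1,\dots,J\}$ into blocks. For $j$ in the block beginning at $i_q$, put $h_j=3\rho_j(1,\beta_{i_q})$.

Let $i$ lie in that block, so that $\delta_{i_q}\le2\delta_i$. Telescoping the slopes and using $\sum_{j\ge m}3\rho_j\le\frac72\rho_m$, we bound the sum in the statement by
$$\tfrac72\rho_i|\beta_i-\beta_{i_q}|+\sum_{p\ge q}\tfrac72\rho_{i_{p+1}}|\beta_{i_{p+1}}-\beta_{i_p}|\le7\delta_{i_q}+7\sum_{p\ge q}\delta_{i_p}\le21\delta_{i_q}.\qquad\square$$

**Proposition 1.** *For $j=0,\dots,37$, let $g_j:I_j\to\mathbb R^2$ be of class $C^{20}$ on an open interval, and put $\gamma_j(s)=(s,g_j(s))$. Let $T$ be the set of $t\in\prod I_j$ such that*

- (a) *the vectors $g_j'(t_j)$ are all equal, and $g_j^{(i)}(t_j)=0$ for $2\le i\le20$;*
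- (b) *no function $X\circ g_j$ is affine near $t_j$;*
- (c) *no arcs of $\gamma_1$ and $\gamma_2$ around $t_1$ and $t_2$ lie in parallel planes.*

*Let $K\subseteq\mathbb R^3$ be any set, and put $O=int\big(K+\sum\gamma_j(I_j)\big)$. Then $\big(K+\{\sum\gamma_j(t_j)\mid t\in T\}\big)\setminus O$ is null.*

*Proof. Step 1: localization.* For $\eta_0>0$, let $E$ be the set of $w\in\mathbb R^3$ such that
$$\big|\{y\in(-\eta,\eta)\mid w+(0,0,y)\in O\}\big|\le\eta/1000\qquad\text{for all }\eta\in(0,\eta_0].$$
This set is closed by Fatou's lemma. By Lebesgue's density theorem on vertical lines and Fubini's theorem, almost every point outside $O$ belongs to $E$ for some rational $\eta_0$. Fix $\eta_0$, a radius $R$ and a point $t^*\in T$. By Lindelöf's theorem, it suffices to find a cube $W$ centered at $t^*$ such that the set of points
$$w\in E\cap B(0,R)\cap\Big(K+\sum\gamma_j(t_j)\Big),\qquad t\in T\cap W,\tag{1}$$
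is null.

Divide the indices $1,\dots,36$ into twelve consecutive triples, and let $H=\{s\in\mathbb R^3\mid s_1+s_2+s_3=0\}$. For $s\in H$, indexed by the $q$-th triple, put
$$G_q(t,s)=\sum_{j\text{ in the triple}}\big(g_j(t_j+s_j)-g_j(t_j)\big).$$

Suppose that a linear form $\xi\ne0$ annihilates $G_q(t,\cdot)$ near $0$. Then the three numbers $\xi(g_j'(t_j+s_j))$ agree for all small $s\in H$. Any two of the $s_j$ vary independently, so the three functions $\xi\circ g_j$ are locally affine with the same slope. Consequently, for $t\in T$:

- by (b), $X\circ G_q(t,\cdot)$ vanishes on no neighborhood of $0$;
- by (c), $G_1(t,\cdot)$ takes two independent values on every neighborhood of $0$.

Choose small $s^q\in H$ with $X(G_q(t^*,s^q))\ne0$. By continuity, there are a closed cube $W$ and $\rho_0>0$ such that, for all $t\in W$, the paths
$$\alpha_q(\lambda)=G_q(t,\lambda s^q),\qquad0\le\lambda\le1,$$
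are defined, stay in $B(0,\eta_0/1000)$, and satisfy $|X(\alpha_q(1))|\ge\rho_0$.

*Step 2: a common path for nearby parameters.* Let $\tau>0$ be small. Divide the projection of $W$ on the coordinates $(t_1,t_2,t_3)$ into $O(\tau^{-3})$ cubes of side at most $\tau$. Fix such a cube $Q$ and a point $\bar t\in Q$. Let $\Gamma$ be the path $\alpha_1$ associated with $\bar t$. The constants below do not depend on $\tau$ or $Q$.

Consider $w$ and $t$ as in (1), with $(t_1,t_2,t_3)\in Q$. Replace the path $\alpha_1$ associated with $t$ by the following three pieces, run in succession.

1. Apply $G_1(t,\cdot)$ along two segments of $H$ from $0$, each of length at most $\tau$ and each traversed out and back. Choose them so that the image is not contained in a line.
2. Move $(t_1,t_2,t_3)$ linearly to $\bar t$, and move $t_{37}$ so that the sum of the four parameters stays constant. Follow the resulting increment of $g_1+g_2+g_3+g_{37}$.
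3. Continue along a translate of $\Gamma$.

By (a) and Taylor's formula, the first two pieces stay in a disc of diameter $r=C\tau^{20}$ centered at $0$. We may assume $r\le\eta_0/1000$. Then all twelve paths have diameter at most $D=\eta_0/300$.

The twelve paths move disjoint groups of parameters and preserve their sum. The curve $\gamma_0$ has not been used, and it is transversal to the plane $\{0\}\times\mathbb R^2$. Therefore, if $A_q$ is any subset of the image of $\alpha_q$,
$$w+\Big(\{0\}\times int\sum_qA_q\Big)\subseteq O.\tag{2}$$

*Step 3: excluded differences.* Put $\rho_i=7^{-i}\rho_0$, and let $J$ be the largest index with $\rho_J\ge2r$. Let $\Gamma_i$ be the image of $\Gamma$ stopped when the oscillation of $X$ first reaches $\rho_i/2$. Choose a chord $\frac{\rho_i}2(1,\beta_i)$ of $\Gamma_i$, and put $\delta_i=\operatorname{osc}_{\Gamma_i}Y_{\beta_i}$.

For $j\ge i$ we have $\Gamma_j\subseteq\Gamma_i$, and so $\rho_j|\beta_j-\beta_i|\le2\delta_i$. Let $h_1,\dots,h_J$ be given by Lemma 5. They do not depend on $w$ or $t$. Since $\rho_1|\beta_1|\le2D$ and $\delta_1\le3D$, the sum $\sum\|h_j\|$ is bounded by a constant. Define
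$$\mathcal D_i=\Big\{h_i+\sum_{j>i}e_jh_j \;\Big|\; e_j\in\{0,\pm1,\pm2\}\Big\}.$$
Each $d\in\mathcal D_i$ satisfies $X(d)\in[2\rho_i,4\rho_i]$ and $|Y_{\beta_i}(d)|\le84\delta_i$. Identifying $\mathbb R^2$ with $\{0\}\times\mathbb R^2$, we claim that
$$\text{for each }i\le J,\quad E\cap(w+\mathcal D_i)=\emptyset\ \text{ or }\ E\cap(w-\mathcal D_i)=\emptyset.\tag{3}$$

Let $A_q$ be the image of $\alpha_q$ stopped when the oscillation of $X$ first reaches $\rho_i$. Since $r\le\rho_i/2$, the set $A_1$ contains the first two pieces and a translate of $\Gamma_i$. Apply Lemma 4 with $\rho=\rho_i$ and $\beta=\beta_i$. We have $\delta_i\le\Delta\le3D$, and $\Delta>0$ because $A_1$ is not contained in a line.

Let $d\in\sigma\mathcal D_i$. By (2), the vertical segment with center $w+d$ and half-length $\eta=100\Delta\le\eta_0$ meets $O$ in a set of measure at least $\Delta/8=\eta/800$. Thus $w+d\notin E$, which proves (3).

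*Step 4: counting.* Let $E_Q$ be the Borel set of all $w\in E\cap B(0,R)$ that satisfy (3). Given $u\in\mathbb R^3$, consider the words $e\in\{0,1,2\}^J$ with $u+\sum e_jh_j\in E_Q$.

Three such words cannot agree before position $i$ and have the digits $0,1,2$ at position $i$, because the point with digit $1$ would violate (3). Hence there are at most $2^J$ such words. Integrating over $u$ in a fixed large ball gives $3^J|E_Q|\le C2^J$.

Since $(3/2)^5>7$ and $7^{-J}=O(\tau^{20})$, we obtain $|E_Q|=O(\tau^4)$. The $O(\tau^{-3})$ sets $E_Q$ cover all the points (1). Letting $\tau\to0$ ends the proof. $\square$

*Proof of Theorem 1.* An extremal value remains extremal when each $Z_j$ is replaced by a submanifold of $Z_j$ containing $z_j$. By countability we may therefore assume that the $Z_j$ are submanifolds. Those of dimension zero contribute only countably many translations, and we discard them.

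By Lemma 3 applied to addition, we need only consider decompositions at which the tangent spaces span a space of dimension at most $\ell-2$. Then $\ell=3$, and the $Z_j$ are curves with a common tangent.

After covering by countably many arcs and permuting coordinates, we may assume that $Z_j=\gamma_j(I_j)$ with $\gamma_j(s)=(s,g_j(s))$. Here $I_j$ is a bounded open interval and $g_j$ is $C^{20}$ near its closure. We must show that the points $\sum\gamma_j(t_j)\notin int\sum Z_j$ with
$$g_1'(t_1)=\dots=g_n'(t_n)=:v$$
form a null set.

Call the index $j$:

- *curved* if $g_j''(t_j)\ne0$;
- *straight* if $g_j''$ vanishes near $t_j$;
- *isolated* if $t_j$ is an isolated zero of $g_j''$;
- *flat* otherwise.

At a flat index the zeros of $g_j''$ accumulate at $t_j$. By Taylor's formula, $g_j^{(i)}(t_j)=0$ for $2\le i\le20$.

Divide the parameters $t$ into countably many pieces with the following properties. On each piece the types are fixed and the isolated parameters are constant. Each straight parameter stays in an interval where $g_j$ is affine. Each curved parameter stays in an interval where $\|g_j'(s)-g_j'(s')\|\ge c|s-s'|$ for some $c>0$.

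Fix a piece, and let $f$ be its number of flat indices. If some flat parameter changes by at most $\tau$ within the piece, then $v$ changes by $O(\tau^{19})$, and so does every curved parameter.

*Case 1: $f=0$.* If no index is curved, the values lie on a line. Otherwise divide the range of one curved parameter into $O(\tau^{-1})$ intervals of length $\tau$. The values arising from one interval lie within $O(\tau)$ of a bounded segment. Their total measure is $O(\tau)$.

*Case 2: $1\le f\le37$.* Divide the range of the flat parameters into $O(\tau^{-f})$ cubes of side $\tau$. The values arising from one cube lie within $O(\tau^{19})$ of a bounded segment of direction $(1,v)$. Their total measure is $O(\tau^{38-f})$.

*Case 3: $f\ge38$, and the curves with flat indices lie, near the points $t_j$, in parallel planes.* After a further countable division we may assume that the planes are fixed. They are parallel to $(1,v)$, and hence to the straight arcs. Divide the range of one flat parameter into $O(\tau^{-1})$ intervals of length $\tau$. The values arising from one interval lie within $O(\tau^{19})$ of a bounded part of a plane. Their total measure is $O(\tau^{18})$.

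*Case 4: the remaining points with $f\ge38$.* A curve with a flat index is not locally straight, so locally it lies in at most one plane. Hence two of these curves do not lie locally in parallel planes. For the same reason, each flat index admits at most one linear form $\xi\neq0$, up to a scalar, such that $\xi\circ g_j$ is affine near $t_j$.

After relabelling and a rational linear change of coordinates in $\mathbb R^2$, thirty-eight of the curves therefore satisfy (a), (b) and (c). There are countably many such choices. Apply Proposition 1, with $K$ the sum of the other curves. $\square$

**Corollary 1.** *If $\ell\le3$, the sum of any finite number of compact, piecewise $C^{20}$ subsets of $\mathbb R^\ell$ has a boundary of measure zero.*

*Proof.* The sum is closed, so each of its boundary points is an extremal value. $\square$

## 4. Sums with a boundary of positive measure

**Theorem 2.** *Let $k\ge1$ and $n=2^{15}(k+1)$. There are $C^k$ mappings $g_1,\dots,g_n:\mathbb R\to\mathbb R^3$, with $g_j(0)=0$, such that $S=\sum_jg_j([0,1])$ satisfies $|bd\,S|\ge1/8$.*

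These mappings are not immersions. Their images are drawings of trees. The endpoints of the trees add up to a set containing a full vertical segment above each point of a Cantor set of positive area. The edges contribute only short vertical sections, because of the following Kakeya-type lemma (compare [13], [16]).

Let $N\geq 2$ be a power of $2$, and put $\Theta=\{0,\dots,N-1\}^N$ and $M=N^N$.

**Lemma 6.** *There are affine functions $\psi_\theta(x)=\alpha_\theta+\beta_\theta x$, $\theta\in\Theta$, with $|\alpha_\theta|\le3n$ and $|\beta_\theta|\le1$, such that*

- (a) *for $x\in[3n,3n+1]$, the intervals $\psi_\theta(x)+[0,2/M]$ cover $[0,1]$;*
- (b) *for $x\in[0,3n-1]$, the union of the intervals $\psi_\theta(x)+[-4n/M,4n/M]$ has measure at most $20n/N$.*

*Proof.* Put
$$x_i=\frac{(3n-1)i}N,\qquad\omega_i(x)=\frac{x-x_i}{3n-x_i},\qquad\psi_\theta(x)=\sum_{i=1}^N\theta_iN^{-i}\omega_i(x).$$
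The bounds on the coefficients follow from $3n-x_i\ge1$.

(a) Here $1\le\omega_1\le\dots\le\omega_N\le2$. Order $\Theta$ lexicographically. The first value of $\psi_\theta(x)$ is $0$, and the last is at least $1-1/M$. When the passage to the next word raises the digit $i$, the value increases by
$$N^{-i}\omega_i-(N-1)\sum_{j>i}N^{-j}\omega_j\le\omega_i/M\le2/M.$$
Given $z\in[0,1]$, the last $\theta$ with $\psi_\theta(x)\le z$ therefore gives an interval containing $z$.

(b) Here $|\omega_j|\le3n$ for all $j$, and $|\omega_i|\le3n/N$ for some $i$. The terms with $j\ge i$ contribute at most $6nN^{-i}$ in absolute value. Fixing the first $i-1$ digits, we cover the union by $N^{i-1}$ intervals of length $20nN^{-i}$. $\square$

The next lemma makes the sum small unless all the summands use the same $\theta$. Put
$$p=\log_2M,\qquad b=M^{n+1},\qquad L=b^{np}.$$

**Lemma 7.** *There are sets $V_{j,\theta}$ of nonnegative integers, $1\le j\le n$, $\theta\in\Theta$, each with $L^{1/n}$ elements, such that*

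- (a) *$\sum_jV_{j,\theta}=\{0,\dots,L-1\}$ for every $\theta$;*
- (b) *$\sum_jV_{j,\theta^j}$ has at most $2L/b$ elements whenever the words $\theta^1,\dots,\theta^n$ are not all equal.*

*Proof.* Encode $\theta$ by $p$ bits. Divide the $np$ digit positions in base $b$ into $p$ blocks, each indexed by $\mathbb Z/n\mathbb Z$. In block $i$, assign to $(j,\theta)$ the position $j$ if the $i$-th bit of $\theta$ is $0$, and the position $j+1$ if it is $1$. Let $V_{j,\theta}$ consist of the integers whose digits vanish outside the assigned positions. Then (a) is clear.

In (b), some bit equals $1$ for $\theta^j$ and $0$ for $\theta^{j+1}$, with $j$ read modulo $n$. The two corresponding sets share a position. The sum therefore has at most $(2b-1)b^{np-2}$ elements. $\square$

*Proof of Theorem 2. Step 1: the trees.* Fix $m_0$ with $2^{m_0}\ge16n^2$. At stage $m\ge1$ use $N_m=2^{m_0+5m}$ and the corresponding $M_m$, $p_m$, $L_m$. Put
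$$\lambda_m=(1-2^{-m-1})/L_m.$$
Since $\log_2L_m=n(n+1)p_m^2$ and $p_{m+1}\le32\sqrt2\,p_m$, we have
$$L_{m+1}\le L_m^{2048}.\tag{4}$$
We omit the index $m$ when the stage is fixed.

The mappings of stage $m$ for the summand $j$ are
$$\phi(x,y,z)=\Big(3+\frac\xi L+\lambda y,\ \ \frac\eta L+\lambda(x-3),\ \ \frac{\zeta+\alpha_\theta/n+\beta_\theta x+2z/M}L\Big),$$
where $\theta\in\Theta$, $\xi,\eta\in V_{j,0}$ and $\zeta\in V_{j,\theta}$. There are $ML^{3/n}\le L^{4/n}$ of them. Each contracts the maximum norm by a factor at most $2/L\le L^{-1/2}$, and each maps the box $\mathbb B=[0,5]\times[-1,2]\times[-2,2]$ into itself.

Write $\phi(0)=(v_1,v_2,v_3)$. The *stem* of $\phi$ consists of a first segment from $0$ to $(0,v_2,v_3)$ and a second segment from there to $\phi(0)$.

Let $U_j^m$ be the closure of the union of the sets $\phi_m\circ\dots\circ\phi_{i-1}(\text{stem of }\phi_i)$, $i\ge m$, where each $\phi_r$ ranges over the mappings of stage $r$ for the summand $j$. Then $0\in U_j^m\subseteq\mathbb B$ and
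$$U_j^m=\bigcup_\phi\big(\text{stem of }\phi\ \cup\ \phi(U_j^{m+1})\big).\tag{5}$$

The set $U_j^1$ is the closure of the drawing of a tree. This tree has at most $2\prod_{i\le m}L_i^{4/n}$ edges of stage $m$, each of length at most $10\prod_{i<m}L_i^{-1/2}$. By (4) and the choice of $n$,
$$\sum_m\prod_{i\le m}L_i^{4/n}\prod_{i<m}L_i^{-1/(2k+2)}\le L_1^{4/n}\sum_m\prod_{i<m}L_i^{-1/(4k+4)}<\infty.$$
Lemma 2 gives $C^k$ mappings $g_j$ with $g_j(0)=0$ and $g_j([0,1])=U_j^1$. Put $S^m=\sum_jU_j^m$, so that $S=S^1$.

*Step 2: location of the sums.* Let $a_j=\max V_{j,0}/L$, so that $\sum a_j<1$. By (5),
$$U_j^m\subseteq[0,3+a_j+2\lambda]\times[-3\lambda,a_j+2\lambda]\times[-2,2].$$
Since $3n\lambda\le1$, it follows that $S^m\subseteq[0,3n+2]\times[-1,2]\times[-2n,2n]$. Moreover,
$$\text{if one summand has }x=0,\text{ then the sum has }x<3n-1.\tag{6}$$

If mappings $\phi^1,\dots,\phi^n$ of stage $m$, one for each summand, use the same $\theta$, then $\sum\phi^j(u_j)=\Phi(\sum u_j)$, where
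$$\Phi(x,y,z)=\Big(3n+\frac\xi L+\lambda y,\ \ \frac\eta L+\lambda(x-3n),\ \ \frac{\zeta+\psi_\theta(x)+2z/M}L\Big).\tag{7}$$
By Lemma 7(a), all $\theta\in\Theta$ and all $\xi,\eta,\zeta\in\{0,\dots,L-1\}$ occur. Thus $\Phi(S^{m+1})\subseteq S^m$ for each of these mappings.

*Step 3: long vertical sections.* Let $\mathcal C_m\subseteq[0,1]$ be the Cantor sets determined by
$$\mathcal C_m=\bigcup_{d=0}^{L_m-1}\big(d/L_m+\lambda_m\mathcal C_{m+1}\big).$$
The set $\mathcal C=\mathcal C_1$ has empty interior and measure $\prod_m\lambda_mL_m\ge1/2$.

Put $T^m=(3n+\mathcal C_m)\times\mathcal C_m\times[0,1]$. By Lemma 6(a), $T^m\subseteq\bigcup_\Phi\Phi(T^{m+1})$. So, for every $m$, each point of $T^1$ lies in a set $\Phi_1\circ\dots\circ\Phi_m(T^{m+1})$. Its distance to the point $\Phi_1\circ\dots\circ\Phi_m(0)\in S$ tends to zero. Therefore $T^1\subseteq S$.

*Step 4: short vertical sections.* Let $H^m=S^m\cap\{x\ge3n-1\}$ and $D^m=H^m\setminus\bigcup_\Phi\Phi(H^{m+1})$. We claim that every vertical section of $D^m$ has measure at most $100n^2/N_m$.

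Take a point $(x,y,z)\in D^m$ and decompose it according to (5). By (6), no summand lies on the first segment of a stem. Hence the $j$-th summand has the same last two coordinates as some $\phi^j(u_j)$ with $u_j\in U_j^{m+1}$. Either the summand equals $\phi^j(u_j)$, or it lies on a second segment and $u_j=0$. Let $\theta^j$ be the word used by $\phi^j$.

Suppose first that these words are not all equal. Then
$$Lz\in\sum_jV_{j,\theta^j}+[-9n,9n].$$
By Lemma 7(b), such values $z$ have total measure at most $M^n(2L/b)(18n/L)=36n/M$.

Suppose now that the words are all equal, and write $\sum u_j=(x',y',z')$. If $x'\ge3n-1$, then (6) shows that no $u_j$ is $0$. The point would then belong to some $\Phi(H^{m+1})$, which is excluded. Thus $x'\in[0,3n-1]$, and
$$y=\eta/L+\lambda(x'-3n),\qquad Lz\in\zeta+\psi_\theta(x')+[-4n/M,4n/M].$$
Since $\lambda L<1$, a given $y$ allows at most $3n$ values of $x'$. For each of them, Lemma 6(b) confines $z$ to a set of measure at most $20n/N$. As $36n/M+60n^2/N\le100n^2/N$, the claim follows.

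Next, suppose that a set $A\subseteq H^{m+1}$ has vertical sections of measure at most $\mu$. Then $\bigcup_\Phi\Phi(A)$ lies in $H^m$ and has vertical sections of measure at most $18\mu$. Indeed, a given vertical line allows at most three values of $\xi$ and three of $\eta$. There are $LM$ pairs $(\zeta,\theta)$, and vertical lengths are multiplied by $2/(LM)$.

Consequently the union of all the sets $\Phi_1\circ\dots\circ\Phi_{m-1}(D^m)$, $m\geq1$, has vertical sections of measure at most
$$\sum_{m\ge1}18^{m-1}\,100n^2\,2^{-m_0-5m}<\tfrac12.$$
A point of $H^1$ outside this union belongs to some $\Phi_1\circ\dots\circ\Phi_m(H^{m+1})$ for every $m$. By (7), it satisfies $x-3n\in\mathcal C$. We conclude that every vertical section of $S$ with $x\ge3n-1$ and $x-3n\notin\mathcal C$ has measure at most $1/2$.

*Step 5: conclusion.* Let $(x,y)\in(3n+\mathcal C)\times\mathcal C$, and choose $x_r\to x$ with $x_r-3n\notin\mathcal C$. If $(x,y,z)\in int\,S$, then $(x_r,y,z)\in S$ for all large $r$. By Fatou's lemma and Step 4, the section of $int\,S$ above $(x,y)$ has measure at most $1/2$.

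By Step 3, the section of $bd\,S$ above $(x,y)$ has measure at least $1/2$. Fubini's theorem gives $|bd\,S|\ge|\mathcal C|^2/2\ge1/8$. $\square$

**Corollary 2.** *For every $\ell\ge4$ and $k\ge1$, there are $2^{15}(k+1)+\ell-3$ compact embedded $C^k$ arcs in $\mathbb R^\ell$ whose sum has a boundary of positive measure.*

*Proof.* Take the arcs $\{(s,g_j(s),0)\mid0\le s\le1\}$, the segment $[-n,1]$ of the first axis, and the unit segments of the last $\ell-4$ axes. Their sum contains $[0,1]\times S\times[0,1]^{\ell-4}$ and is contained in $\mathbb R\times S\times\mathbb R^{\ell-4}$. Its boundary therefore contains $[0,1]\times bd\,S\times[0,1]^{\ell-4}$. $\square$

*Remark 2.* By Sard's theorem, any such example needs at least $k+\ell$ arcs. The linear growth in $k$ is therefore optimal, and there is no example with finitely many $C^\infty$ arcs.

## 5. A mathematical economics application

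We use the model of [9]. There are finitely many closed consumption sets $X_i\subseteq\mathbb R^\ell$ and closed production sets $Y_j\subseteq\mathbb R^\ell$. The set $P_i(x)\subseteq X_i$ contains the bundles that consumer $i$ strictly prefers at $x\in\prod X_h$. We assume that the graph of $P_i$ is relatively open. Convexity, transitivity and free disposal are not assumed.

An allocation is *feasible* for the endowment $w$ if $\sum x_i-\sum y_j=w$. A feasible allocation $(\bar x,\bar y)$ is a *weak Pareto optimum* if no feasible $(x,y)$ has $x_i\in P_i(\bar x)$ for all $i$.

The stability results of [9] concern limits of supporting prices. One may also ask whether optimality itself passes to the limit. Call $w$ *stable* if every limit of weak Pareto optima for endowments $w_r\to w$ is a weak Pareto optimum for $w$.

**Theorem 3.**

- (a) *Suppose that $\ell\le3$ and that the sets $X_i$, $Y_j$ are piecewise $C^{20}$. Then, for any number of agents, every endowment outside a null set is stable. This null set can be chosen independently of the preferences.*
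- (b) *For every $k$ there is an economy with four goods, one consumer with linear utility, and piecewise $C^k$ sets, in which a set of endowments of positive measure is unstable.*

*Proof.* (a) Exclude the extremal values of the family $(X_i,-Y_j)$, which form a null set by Theorem 1. Let $(x^r,y^r)\to(\bar x,\bar y)$ be weak Pareto optima for $w_r\to w$. The limit is feasible for $w$.

Suppose that a feasible $(x,y)$ has $x_i\in P_i(\bar x)$ for all $i$. Since $w$ is not extremal, $(x,y)$ is a limit of allocations feasible for $w_r$. The graphs of the $P_i$ are open, so these allocations improve on $(x^r,y^r)$ for large $r$. This is a contradiction.

(b) Let $g_j$ and $S$ be as in Theorem 2. The consumer has consumption set $\mathbb R_+\times\{0\}^3$ and prefers more of the first good. The firms are
$$Y_j=\{(-s,g_j(s))\mid0\le s\le1\},\quad j=1,\dots,n,\qquad Y_0=\{0\}\cup\big(\{-n-1\}\times\mathbb R^3\big).$$
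Thus firm $0$ can balance the last three markets at a fixed cost.

Let $w=(a,-u)$ with $a\ge n+1$. If $u\in S$, a consumption of at least $a-n$ is feasible. If $u\notin S$, the optimum uses firm $0$ alone and gives the consumption $a-n-1$. Letting $u_r\notin S$ tend to $u\in bd\,S$, we see that $(a,-u)$ is unstable. $\square$

## 6. Optimization application: separable constraints

Let $f$ be continuous and let $g_j:\mathbb R\to\mathbb R^m$. Consider the problem
$$[P_u]\qquad\min f(x)\quad\text{subject to}\quad G(x):=\sum_{j=1}^ng_j(x_j)=u,\quad x\in[0,1]^n.$$
Denote its value by $v(u)$, with $v(u)=+\infty$ if the problem is infeasible.

The usual route to continuity of $v$ is Robinson's qualification condition ([11]), whose failure produces a singular multiplier ([9], Proposition 4). By Remark 1, for any fixed finite smoothness and large $n$, the condition can fail at some feasible point for every $u$ in an open set. With at most two constraints, continuity nevertheless holds almost everywhere.

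**Proposition 2.**

- (a) *Let $m\le2$, let $n$ be arbitrary, and let the $g_j$ be of class $C^{20}$. There is a null set, independent of $f$, such that $v$ is finite near $u$ and continuous at $u$ for every feasible $u$ outside it.*
- (b) *For $m=3$ and every $k$, there are constraints of class $C^k$ in $2^{15}(k+1)$ variables with the following property: each $u$ in a set of positive measure is feasible and is a limit of infeasible right-hand sides.*

*Proof.* (a) Apply Theorem 1 in $\mathbb R^{m+1}$ to the graphs of the $g_j$ over $[0,1]$ and the line $\mathbb R\times\{0\}$. If the restriction of $G$ to the cube is not open at $x$, every point of $\mathbb R\times\{G(x)\}$ is an extremal value.

Hence, for almost every $u$, this restriction is open at every feasible point of $[P_u]$. Openness at a minimizer makes $v$ finite near $u$ and upper semicontinuous at $u$. Lower semicontinuity follows from compactness.

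(b) This is Theorem 2. $\square$
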